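# The Exact Minimax Risk for Sparse and Well-Conditioned Covariance Matrices at the Critical Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We observe $n$ Gaussian vectors in $\mathbb R^p$ whose covariance matrix has at most $s$ non-zero off-diagonal entries and eigenvalues in a fixed interval $[a,b]$, $a>0$. For $p\log p\ll s\ll p^2$ and $s\log(p^2/s)/(np)\to\rho\in(0,\infty)$, we find the limit of the minimax risk per variable under squared Frobenius and Kullback–Leibler loss. The Frobenius limit is an explicit function of $\rho$ that stops increasing at $(b-a)^2/16$. Eigenvalue shrinkage has worst-case risk at least four times this value, and so does thresholding with non-random tuning when $\rho\ge2$. If the eigenvalues lie in a fixed compact set of Lebesgue measure zero, the minimax Frobenius risk tends to zero for every $\rho$. We also find the Kullback–Leibler limit when the inverse covariance matrix is sparse. The main tool is a decomposition of a bounded sparse matrix into a part with a short description and an operator-valued semicircular part. The optimal estimators are Bayes rules, and we do not claim that they can be computed efficiently.

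## 1. Introduction

When variables outnumber observations, a covariance matrix can be estimated only with the help of prior information. Two kinds are in common use. **(i)** The matrix is well-conditioned, which suggests shrinking the sample eigenvalues [Ledoit and Wolf (2004)]. **(ii)** The matrix or its inverse is sparse, which suggests thresholding or an $\ell_1$ penalty [Bickel and Levina (2008), Rothman et al. (2008)].

Several estimators act on both the entries and the eigenvalues. Rothman (2012) added a log-determinant barrier to the $\ell_1$ penalty, and Xue et al. (2012) added an eigenvalue constraint. Maurya (2016) proposed the joint penalty (JPEN) estimator, which penalizes the $\ell_1$ norm and the variance of the eigenvalues. That paper also suggested using finer prior knowledge of the spectrum. It leaves a basic question open: once a matrix is known to be sparse, how much is information about its eigenvalues worth?

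The existing theory does not measure this. Cai and Zhou (2012) and Rigollet and Tsybakov (2012) found minimax rates for sparse covariance matrices. These hold up to constant factors and are attained by thresholding, which ignores the spectrum. Exact risks are known for sparse normal means [Donoho et al. (1992)] and for eigenvalue shrinkage in spiked models [Donoho et al. (2018), Donoho and Ghorbani (2018)]. Each of these results involves only one of the two structures.

In this paper we compute the minimax risk over the joint class, for Gaussian data with $p\log p\ll s\ll p^2$ and $np\asymp s\log(p^2/s)$. The two structures interact because a sparse matrix whose support is hard to learn must have a widely spread spectrum. This resembles the Alon–Boppana bound for regular graphs [Nilli (1991)]. The lower bound is an all-or-nothing phenomenon of the kind found in sparse regression by Reeves et al. (2019) and in spiked matrices by Barbier and Macris (2019).

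Section 2 sets up the problem and Section 3 states the results. Section 4 compares them with thresholding and shrinkage. All proofs are in Appendix A.

**Notation:** $\|M\|$ and $\|M\|_F$ are the operator and Frobenius norms, and $\|M\|_1=\sum_{i,j}|M_{ij}|$. We write $I(\cdot\,;\cdot)$ for mutual information and $h$ for differential entropy. The constant $C$ does not depend on $p$ and may change from line to line.

## 2. Background and Problem Set-up

### 2.1 Parameter Space and Loss Functions

Fix $0<a<b$. For a non-empty compact set $\mathcal K\subset[a,b]$, let $\mathcal U(s,\mathcal K)$ be the set of real symmetric $p\times p$ matrices with at most $s$ non-zero off-diagonal entries and all eigenvalues in $\mathcal K$. Put $\mathcal U=\mathcal U(s,[a,b])$, which is the class studied by Maurya (2016). Write
$$k=s/p,\qquad H=s\log(p^2/s)=pk\log(p/k).$$
We let $p\to\infty$ under the following assumptions.

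**A0.** $X_1,\dots,X_n$ are independent $N(0,\Sigma)$ vectors.

**A1.** $k\to\infty$, $k/p\to0$, and $H/(np)\to\rho\in(0,\infty)$.

**A2.** $k/\log p\to\infty$.

Assumption A2 is needed only for the minimax lower bounds. Under A1, both $pk$ and $p\log p$ are $o(H)$, and $n=o(p)$. The losses are
$$L_F=\frac1p\|\hat\Sigma-\Sigma\|_F^2,\qquad L_{KL}=\frac1{2p}\Big\{\operatorname{tr}(\hat\Sigma^{-1}\Sigma)-p-\log\det(\hat\Sigma^{-1}\Sigma)\Big\}.$$
With $\kappa=b/a$, define
$$\theta_\kappa=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \psi(\theta)=\log(1+\theta^2)-\frac{\theta^2}{2}.$$
The function $\psi$ is strictly increasing on $[0,1]$.

### 2.2 Our Contribution

**i)** Under A0–A2 we find the limiting minimax risk over $\Sigma\in\mathcal U$ for both losses, and over $\Sigma^{-1}\in\mathcal U$ for $L_{KL}$ (Theorems 3.1 and 3.3).

**ii)** Under A0 and A1 we bound the Frobenius risk by an integral over the set that contains the eigenvalues (Theorem 3.2).

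**iii)** We show that a bounded sparse matrix of growing average degree is semicircular once everything with a short description is removed (Lemma 3.1). Its entries need not be independent.

## 3. Analysis of the Minimax Risk

We use a limiting algebra of matrices. Fix a free ultrafilter on the values of $p$. In the lemmas and proofs, limits and $o(\cdot)$ are taken along it. A bound that holds along every such ultrafilter gives the corresponding bound on the ordinary $\limsup$ or $\liminf$.

For each $p$, consider a probability space carrying an observation $D$. Let $\mathcal M$ be the algebra of sequences of complex random $p\times p$ matrices with uniformly bounded operator norm. Put
$$\tau(M)=\lim p^{-1}\mathbb E\operatorname{tr}M,\qquad \|M\|_2^2=\tau(M^*M),$$
and identify sequences at distance zero. This tracial ultraproduct is a von Neumann algebra with faithful normal trace $\tau$.

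**Def:** A sequence of random objects is *cheap* if it has the form $f(D,W)$, where the random variable $W$ takes at most $e^{o(H)}$ values. An element of $\mathcal M$ is *$\ell_1$-bounded* if it has a real symmetric representative with $\|M\|_1\le Cp\sqrt k$.

Thus a cheap object lies in a short list determined by $D$. By the Cauchy–Schwarz inequality, every random member of $\mathcal U$ is $\ell_1$-bounded.

The elements with a cheap representative form a von Neumann subalgebra $\mathcal N$ (see Appendix A). Let $\Pi:\mathcal M\to\mathcal N$ be the trace-preserving conditional expectation, which is the orthogonal projection for $\|\cdot\|_2$.

**Def:** Let $R=R^*$, and put $\eta(N)=\Pi(RNR)$ for $N\in\mathcal N$. We call $R$ *semicircular over $\mathcal N$* if, for all $N_l\in\mathcal N$, the moment $\Pi(RN_1R\cdots N_{t-1}R)$ is the sum over non-crossing pairings of the letters $R$. The term of a pairing is obtained by repeatedly replacing an innermost pair $RNR$ by $\eta(N)$ [Speicher (1998)].

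**Lemma 3.1.** *Assume A1. If $A$ is $\ell_1$-bounded, then $A-\Pi A$ is semicircular over $\mathcal N$.*

For positive invertible $M\in\mathcal M$, define
$$J(M)=\tau(\log\Pi M)-\tau(\log M).$$

**Lemma 3.2.** *Let $A=A^*$ have spectrum in $\mathcal K\subset[a,b]$, and let $R=A-\Pi A$ be semicircular over $\mathcal N$. Put $v=\tau(R^2)$. Then:*

1. $v\le\frac14\min_c\int_{\mathcal K}|x-c|\,dx$;
2. $J(A^{-1})=-\frac12\tau(RA^{-1})\le\theta_\kappa^2/2$;
3. $J(A)\le\psi(\theta_\kappa)$;
4. *there is $\theta\in[0,1]$ with $\psi(\theta)\le J(A)$ and $v\le b^2\theta^2/(1+\theta)^4$.*

**Lemma 3.3.** *Assume A1. Let $\Sigma$ be a random covariance matrix with eigenvalues in a fixed compact subinterval of $(0,\infty)$. Let $X$ be a new observation, with law $N(0,\Sigma)$ given everything else. Then*
$$\lim p^{-1}I(\Sigma;X\mid D)\ge J(\Sigma)/2.$$

### 3.1 Covariance Matrix Estimation

**Theorem 3.1.** *Assume A0, A1 and A2. Let $\theta_*$ be the largest $\theta\in[0,\theta_\kappa]$ with $\psi(\theta)\le\rho$. Then*
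$$\lim_{p\to\infty}\ \inf_{\hat\Sigma}\sup_{\Sigma\in\mathcal U}\mathbb E L_F=\frac{b^2\theta_*^2}{(1+\theta_*)^4},\qquad 
\lim_{p\to\infty}\ \inf_{\hat\Sigma}\sup_{\Sigma\in\mathcal U}\mathbb E L_{KL}=\frac{\psi(\theta_*)}2 .$$

**Remark: 1.** As $\rho\to0$, the Frobenius limit is $(2+o(1))b^2\rho$. This is the constant of Donoho et al. (1992) for sparse means with noise variance $b^2/n$.

**2.** For $\rho\ge\psi(\theta_\kappa)$ the Frobenius limit equals $(b-a)^2/16$. In this range, dividing the sample size by any constant leaves the minimax risk unchanged. Since $\psi(1)=\log2-\frac12<0.194$, the range contains all $\rho\ge0.194$, whatever the condition number.

**3.** The upper bounds are attained by Bayes rules. These take values in the convex hull of $\mathcal U$, so their eigenvalues lie in $[a,b]$.

#### 3.1.1 Prior Knowledge of the Eigenvalues

**Theorem 3.2.** *Assume A0 and A1. For every fixed non-empty compact $\mathcal K\subset[a,b]$,*
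$$\limsup_{p\to\infty}\ \inf_{\hat\Sigma}\sup_{\Sigma\in\mathcal U(s,\mathcal K)}\mathbb EL_F\le\frac14\min_{c\in\mathbb R}\int_{\mathcal K}|x-c|\,dx .$$
*In particular, if $\mathcal K$ has Lebesgue measure zero, the minimax risk tends to zero for every $\rho$.*

**Remark:** For an interval and $\rho\ge\psi(\theta_\kappa)$, Theorem 3.1 shows that the bound is attained under A2. We do not claim that it is attained for other sets.

### 3.2 Estimation with a Sparse Inverse Covariance Matrix

**Theorem 3.3.** *Assume A0, A1 and A2. Then*
$$\lim_{p\to\infty}\ \inf_{\hat\Sigma}\sup_{\Sigma^{-1}\in\mathcal U}\mathbb EL_{KL}=\min\Big\{\frac\rho2,\ \frac{\theta_\kappa^2}4\Big\}.$$

**Remark:** The limit is below $1/4$ for every fixed $\kappa$ and $\rho$, however large.

## 4. Comparison with Thresholding and Shrinkage

Call an estimator *rotation equivariant* if replacing each $X_l$ by $OX_l$, with $O$ orthogonal, replaces $\hat\Sigma$ by $O\hat\Sigma O^T$. This covers linear and nonlinear eigenvalue shrinkage.

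Call an estimator *entrywise* if, for $i\ne j$, the entry $\hat\Sigma_{ij}$ is one and the same function of the $n$ observations of variables $i$ and $j$. This covers hard and soft thresholding and the JPEN covariance estimator, with non-random tuning parameters.

**Proposition 4.1.** *Assume A0 and A1. There are matrices $\Sigma\in\mathcal U(s,\{a,b\})$ at which*
$$\mathbb EL_F\ge(b-a)^2/4-o(1)$$
*for every rotation equivariant estimator and, if $\rho\ge2$, for every entrywise estimator.*

The constant estimator $\frac{a+b}2I$ has loss at most $(b-a)^2/4$ on $\mathcal U$. So for $\rho\ge2$, neither method improves on ignoring the data in the worst case. Using both structures divides the risk by four on $\mathcal U$, and sends it to zero on $\mathcal U(s,\{a,b\})$.

## 5. Summary

We have found the exact value of an eigenvalue constraint in sparse Gaussian covariance estimation when $np\asymp s\log(p^2/s)$ and $p\log p\ll s\ll p^2$. The results do not cover bounded average degree, or Frobenius loss for the inverse matrix. Whether a polynomial-time estimator can attain these risks is left open.

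## Appendix A.

### Preliminaries

Expressing a regularity decomposition as a conditional expectation in an ultraproduct follows Elek and Szegedy (2012).

A function of finitely many cheap objects is cheap, so $\mathcal N$ is a unital $*$-algebra. Its unit ball is $\|\cdot\|_2$-closed. Indeed, let contractions $N^{(l)}\in\mathcal N$ converge to $M$. Truncating singular values gives cheap representatives of norm at most one. For each $p$, use the largest $l\le p$ whose representative has a list of size at most $e^{H/l}$ and normalized distance at most $\|N^{(l)}-M\|_2+1/l$ from $M$. This gives a cheap representative of $M$. Hence $\mathcal N$ is a von Neumann subalgebra.

We use two further facts.

**(F1)** If $M$ takes values in a deterministic closed convex set, so does some cheap representative of $\Pi M$. Projecting a representative onto the set keeps it cheap and does not increase its distance from $M$, and $\Pi M$ is the unique nearest point of $\mathcal N$.

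**(F2)** There are at most $\{2e(1+p^2/m)\}^m$ integer matrices with $\ell_1$ norm at most $m$. This is $e^{o(H)}$ when $m=o(pk)$.

The *mass* of $T$ on a random set $\mathcal I$ of index pairs is $p^{-1}\mathbb E\sum_{(i,j)\in\mathcal I}|T_{ij}|^2$. In the next lemma, cheap objects may also depend on independent auxiliary randomness. We then require the same bound on the list size for each value of that randomness.

**Lemma A.1.** *Let $T\in\mathcal M$ satisfy $\Pi T=0$.*

1. *If $N$ is cheap and $\mathbb E\|N\|_F^2\le Cp$, then $\mathbb E\operatorname{tr}(N^*T)=o(p)$.*
2. *If $\mathcal I$ is cheap and $|\mathcal I|\le o(H)$, then $T$ has mass $o(1)$ on $\mathcal I$.*
3. *If $L\to\infty$, then $T$ has mass $o(1)$ on $\{|T_{ij}|^2>L/k\}$.*

*Proof.* (1) Truncate the singular values of $N$ at a constant $K$. The removed part has nuclear norm at most $\|N\|_F^2/K$, so it contributes at most $Cp/K$. For the truncated part, fix a value of the auxiliary randomness at which the absolute value of the expectation is at least as large. This gives an element of $\mathcal N$, which is orthogonal to $T$. Let $K\to\infty$.

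(2) The restriction of $T$ to $\mathcal I$ lies in a ball of radius $C\sqrt p$. This ball has an $\epsilon\sqrt p$-net of size $(3C/\epsilon)^{2|\mathcal I|}$. If $\epsilon\to0$ slowly, the nearest net point is cheap. Apply (1) to it.

(3) The set has at most $Cpk/L$ elements, so it is cheap by (F2). Apply (2). ∎

**Lemma A.2.** *Let $Z$ be a real symmetric random matrix with eigenvalues in a fixed interval $[a',b']\subset(0,\infty)$. Suppose further data provide a matrix $\hat Z$ such that, for some $c_0>0$,*
$$\mathbb P\{|\operatorname{tr}B(\hat Z-Z)|>\epsilon p\mid Z,D\}\le2e^{-c_0\epsilon^2np}\tag{A.1}$$
*for all symmetric $B$ with $\|B\|\le1$ and all $\epsilon\in(0,1)$. Then $Z$ can be estimated from $(D,\hat Z)$ with limiting Frobenius risk at most $\|Z-\Pi Z\|_2^2$. It can also be estimated with limiting Kullback–Leibler risk at most $J(Z)/2$.*

*Proof.* By (F1), $\Pi Z$ is represented by a member of a list, determined by $D$, of $e^{o(H)}$ real symmetric matrices with eigenvalues in $[a',b']$. This member has the two stated risks, because $\tau((\Pi Z)^{-1}Z)=1$.

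Up to a term free of $\Gamma$, either loss of a candidate $\Gamma$ has the form $g(\Gamma)+p^{-1}\operatorname{tr}(B_\Gamma Z)$ with $\|B_\Gamma\|\le C$. Minimize this over the list, with $\hat Z$ in place of $Z$. Since $H\asymp np$, a union bound shows that the excess loss tends to zero in probability. The losses are bounded, so the excess risk also tends to zero. ∎

### Proof of Lemma 3.1

Put $F=\Pi A$ and $R=A-F$. Take $N_0,\dots,N_t\in\mathcal N$ and the word $N_0x_1N_1\cdots x_tN_t$. For a collection of disjoint adjacent pairs $\{l,l+1\}$, replace each $x_lN_lx_{l+1}$ by $-\eta(N_l)$. Let $w(x_1,\dots,x_t)$ be the sum over all such collections, including the empty one.

The value at $x_1=\dots=x_t=R$ is a *Wick product of length $t$*. Write $w_{l,m}$ for the Wick product with coefficients $N_l,\dots,N_m$. The definition gives
$$N_0Rw_{1,t}=w_{0,t}+N_0\eta(N_1)w_{2,t},\tag{A.2}$$
where the last term is absent if $t=1$. It also gives the Appell expansion [cf. Anshelevich (2004)]
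$$w(R+\Xi_1,\dots,R+\Xi_t)=w_{0,t}+\sum_{r\ge1}\ \sum_{l_1<\dots<l_r}w_{0,l_1-1}\Xi_{l_1}w_{l_1,l_2-1}\cdots\Xi_{l_r}w_{l_r,t}.\tag{A.3}$$

We prove two statements.

**(W1)** Every Wick product $T$ of length at least one has $\Pi T=0$.

**(W2)** Every Wick product of length at least two is orthogonal to every $\ell_1$-bounded element.

Repeated use of (A.2) writes any word in $R$ as a sum of Wick products. The terms of length zero are exactly the non-crossing pairings. So (W1) implies the lemma.

**Step 1: reductions.** We may assume that every row of $A$ has $\ell_1$ norm at most $C\sqrt k$. To see this, set to zero the rows and columns whose $\ell_1$ norm exceeds $K\sqrt k$. This does not increase $\|A\|$, and it changes $A$ by $O(K^{-1/2})$ in $\|\cdot\|_2$. Wick products are continuous under such bounded approximation, so (W1) and (W2) pass to the limit $K\to\infty$.

Statement (W1) holds for lengths one and two by definition. Suppose it holds up to length $t\ge2$, and let $T=w_{0,t}$. We shall show that, for some $q\to0$,
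$$T\text{ has mass }o(1)\text{ on }\{|T_{ij}|^2\ge q/k\}.\tag{A.4}$$
The remaining entries contribute at most $C\sqrt q$ to the inner product with an $\ell_1$-bounded element. So (A.4) gives (W2) for length $t$.

For $N\in\mathcal N$, the element $TN$ is again a Wick product of length $t$. Therefore
$$\tau(RTN)=\tau(ATN)-\tau(FTN)=0,$$
and $\Pi(RT)=0$. Now (A.2) gives (W1) for length $t+1$.

It remains to prove (A.4). As in the container method [Saxton and Thomason (2015)], a small sample will determine a small set that contains the objects of interest, here the large entries of $T$.

**Step 2: sampling.** Fix cheap representatives of $F$, $N_l$ and $\eta(N_l)$. Let $\delta$ be the total mass of the entries with squared modulus above $k^{-2/3}$ in all the $w_{l,m}$ with $l<m$. By induction and Lemma A.1(3), $\delta\to0$. Choose $q\to0$ so slowly that, for every constant $C$,
$$q^{-C}\{\delta+k^{-1/3}+1/\log(p/k)\}\to0.\tag{A.5}$$

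To *round* a real matrix $B$ with step $\ell$, replace each entry independently by one of the two adjacent multiples of $\ell$, without bias. This preserves the expected $\ell_1$ norm. Entry $(i,j)$ has variance at most $\ell\min(\ell,|B_{ij}|)$.

Let $\tilde A_1,\dots,\tilde A_t$ be independent roundings of $A$ with step $1/(q\sqrt k)$. Their matrix $V$ of entry variances has entries at most $1/(q^2k)\le k^{-2/3}$. Its row and column sums are at most $C/q$. Put
$$\tilde T=w(\tilde A_1-F,\dots,\tilde A_t-F).$$
Apply (A.3) with $\Xi_l=\tilde A_l-A$. With respect to the rounding, $\tilde T_{ij}$ has mean $T_{ij}$ and variance
$$\sigma_{ij}=\sum_{r\ge1}\ \sum_{l_1<\dots<l_r}(Q_0VQ_1\cdots VQ_r)_{ij}.\tag{A.6}$$
Here $Q_0,\dots,Q_r$ are the matrices of squared moduli of the Wick factors in (A.3). Their row and column sums are at most $C$.

**Step 3: sampling the variances.** A term of (A.6) with $r\ge2$ has two factors $V$. In a term with $r=1$, one of the two Wick factors has positive length, since $t\ge2$. Remove the entries above $k^{-2/3}$ from its matrix $Q$.

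This gives $\sigma=\sigma'+\sigma''$, where $\mathbb E\|\sigma''\|_1\le q^{-C}\delta p$. Each term of $\sigma'$ has two factors with entries at most $k^{-2/3}$. Splitting the term between them writes it as $PP'$. The matrices $P$ and $P'$ are non-negative, with row and column sums at most $q^{-C}$ and entries at most $q^{-C}k^{-2/3}$.

Round all of these matrices independently with step $k^{-2/3}$, and put $\tilde\sigma=\sum\tilde P\tilde P'$. This is unbiased for $\sigma'$, and
$$\operatorname{Var}(\tilde P_{ih}\tilde P'_{hj})\le q^{-C}k^{-4/3}P_{ih}P'_{hj}.$$
Summing over $i,h,j$ gives
$$\mathbb E\|\tilde\sigma-\sigma'\|_F^2\le q^{-C}k^{-4/3}p.\tag{A.7}$$

**Step 4: a cheap set.** Define
$$\mathcal I=\{|\tilde T_{ij}|^2\ge q/(4k)\}\cup\{\tilde\sigma_{ij}\ge q^2/k\}.$$
Then $\mathbb E|\mathcal I|\le q^{-C}pk$, which is $o(H)$ by (A.5). Each rounded matrix, divided by its step, is an integer matrix with expected $\ell_1$ norm at most $Cqpk$.

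By Markov's inequality, outside an event of probability $o(1)$ we have $|\mathcal I|\le o(H)$, and all these integer matrices have $\ell_1$ norm at most $\sqrt q\,pk$. Replace $\mathcal I$ by the empty set on the exceptional event. This changes the mass of the bounded matrix $T$ by $o(1)$, and the resulting set is cheap by (F2). By Lemma A.1(2), $T$ has mass $o(1)$ on $\mathcal I$.

The pairs outside $\mathcal I$ with $|T_{ij}|^2\ge q/k$ fall into three cases.

- Pairs with $|T_{ij}|^2>1/(qk)$ have mass $o(1)$ by Lemma A.1(3).
- A pair with $\sigma_{ij}<3q^2/k$ lies outside $\mathcal I$ with conditional probability at most $12q$, by Chebyshev's inequality. These pairs have mass $O(q)$.
- Every other pair has $\sigma''_{ij}\ge q^2/k$ or $|\tilde\sigma_{ij}-\sigma'_{ij}|\ge q^2/k$. By Step 3, the expected number of such pairs is at most $q^{-C}(\delta+k^{-1/3})pk$. Each has $|T_{ij}|^2\le1/(qk)$, so their mass is $o(1)$ by (A.5).

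This proves (A.4). ∎

### Proof of Lemma 3.2

Put $F=\Pi A$ and $G(z)=\Pi((z-A)^{-1})$. For large $|z|$, expand the resolvent in $R$ and split each pairing at the partner of the first letter. This gives the Dyson equation
$$G(z)^{-1}=z-F-\eta(G(z)).\tag{A.8}$$
By analytic continuation it holds outside the spectrum of $A$. The same equation applies to any self-adjoint element of $\mathcal N$ plus a semicircular element.

We use the identity $\tau(M\eta(N))=\tau(N\eta(M))$ and the inequality $|\tau(M^2)|\le\|M\|_2^2$. We also use multiplicativity of the determinant $\exp\tau(\log|M|)$.

**Proof of (1).** Let $m(z)=\tau\{G(z)\eta(G(z))\}$. We first show that $|m|\le1$. This is a form of the stability bound for the Dyson equation [Ajanki et al. (2019)].

For $\operatorname{Im}z>0$, write $G=G(z)$. The element $Y=-\operatorname{Im}G$ is positive and invertible, and (A.8) gives
$$Y=G\{\operatorname{Im}z+\eta(Y)\}G^*\ge G\eta(Y)G^*.$$
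Hence
$$|m(z)|=\big|\tau\{(Y^{-1/2}GRY^{1/2})^2\}\big|\le\tau\{Y^{-1/2}G\eta(Y)G^*Y^{-1/2}\}\le1 .$$
The function $m$ is analytic off $\mathcal K$, satisfies $m(\bar z)=\overline{m(z)}$, and equals $vz^{-2}+O(z^{-3})$ at infinity. By the maximum principle, $|m|<1$ off $\mathcal K$.

We now argue as Pommerenke (1960) did for analytic capacity. The function $f=\log\{(1+m)/(1-m)\}$ has $|\operatorname{Im}f|\le\pi/2$, is real on $\mathbb R\setminus\mathcal K$, and vanishes at infinity. The Poisson representation of $\operatorname{Im}f$ gives
$$f(z)=\int_{\mathcal K}\frac{\xi(x)}{z-x}\,dx,\qquad|\xi|\le\tfrac12 .$$
Expansion at infinity yields $\int\xi=0$ and $\int x\xi=2v$. Thus $2v=\int(x-c)\xi\le\frac12\int_{\mathcal K}|x-c|\,dx$ for every $c$.

**Proof of (2).** The map $z=\frac{a+b}2+\frac{b-a}4(\zeta+\zeta^{-1})$ sends the unit disc onto the complement of $[a,b]$ in the sphere. It sends $0$ to $\infty$ and $-\theta_\kappa$ to $0$. As a function of $\zeta$, $m$ vanishes at $0$ to order at least two. Schwarz's lemma gives
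$$\mu:=m(0)\le\theta_\kappa^2 .$$

For $t\in[0,1]$, put $A_t=F+tR$ and $G_t=\Pi(A_t^{-1})$. The Dyson equation reads $G_t^{-1}=F-t^2\eta(G_t)$. It gives
$$\frac{d}{dt}\tau(\log A_t)=\tau(RA_t^{-1})=-t\,\tau(G_t\eta(G_t)),$$
$$\frac d{dt}\tau(\log G_t)=2t\,\tau(G_t\eta(G_t))+t^2\tau(G_t\eta(\dot G_t)).$$
The sum is the derivative of $\frac12t^2\tau(G_t\eta(G_t))$. Integrating,
$$J(A^{-1})=\tau(\log G_1)+\tau(\log A)=\mu/2=-\tfrac12\tau(RA^{-1}).\tag{A.9}$$

**Proof of (3).** Let $\Theta=G_1^{1/2}\eta(G_1)G_1^{1/2}\ge0$. Then $G_1^{1/2}FG_1^{1/2}=1+\Theta$ and $\tau(\Theta)=\mu$. By (A.9) and Jensen's inequality,
$$J(A)=\tau(\log(1+\Theta))-\mu/2\le\psi(\sqrt\mu)\le\psi(\theta_\kappa).$$

**Proof of (4).** Let $R'\ge-1$ be semicircular, and put $x=\tau(R'^2)$. For $t\in[0,1)$, let $G=\Pi((1+tR')^{-1})$ and $u=\tau(G^{-1})$. Multiply the equation $1=G^{-1}+t^2\Pi(R'GR')$ by $G^{-1}$ and take traces. This gives
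$$u=\tau(G^{-2})+t^2\|G^{-1/2}R'G^{1/2}\|_2^2\ge u^2+t^2x .$$
Therefore $x\le1/4$, and
$$\tau(G)\ge\frac1u\ge\frac2{1+\sqrt{1-4t^2x}}=\sum_{j\ge0}\mathrm{Cat}_j\,(t^2x)^j,$$
where $\mathrm{Cat}_j$ are the Catalan numbers.

Write $x=\theta^2/(1+\theta^2)^2$ with $\theta\in[0,1]$. Then $\sum_{j\ge0}\mathrm{Cat}_jx^j=1+\theta^2$, and differentiation in $\theta$ verifies that
$$\sum_{j\ge1}\frac{\mathrm{Cat}_j\,x^j}{2j}=\psi(\theta).\tag{A.10}$$
Take $R'=F^{-1/2}RF^{-1/2}$, and let $x$ and $\theta$ refer to this choice. Then
$$J(A)=-\tau(\log(1+R'))=\int_0^1\frac{\tau((1+tR')^{-1})-1}{t}\,dt\ge\psi(\theta).$$

For the bound on $v$, assume $v>0$. Left and right multiplication by $F$ are commuting self-adjoint operators for the inner product $\tau(M^*N)$. Let $\nu$ be their joint spectral measure at the unit vector $R/\sqrt v$. It is a symmetric probability measure on $[a,b]^2$. Let $c$ be the mean of either coordinate. Since $1/(yy')$ is convex on the positive quadrant,
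$$x=v\int\frac{d\nu(y,y')}{yy'}\ge\frac v{c^2}.$$

Next put $B=b+\epsilon-F$ with $\epsilon>0$. Since $A\le b$, the semicircular element $-B^{-1/2}RB^{-1/2}$ is at least $-1$. Its second moment is therefore at most $1/4$, and the same convexity gives $v/(b+\epsilon-c)^2\le1/4$. Letting $\epsilon\to0$,
$$b=(b-c)+c\ge2\sqrt v+\sqrt{v/x}=\sqrt v\,(1+\theta)^2/\theta .\qquad∎$$

### Proof of Lemma 3.3

Let the eigenvalues of $\Sigma$ lie in $[a',b']$. By (F1), $\Pi\Sigma$ has a cheap real symmetric representative $\Gamma=\Gamma(D,W)$ with eigenvalues in $[a',b']$.

Let $f$ be the log-density of $X$ given $(D,W)$. This density is a mixture of centered Gaussians, so $|\nabla f(y)|\le|y|/a'$. Let $X'$ have conditional law $N(0,\Gamma)$. Conditioning reduces entropy, and relative entropy is non-negative. Hence
$$h(X\mid D)\ge-\mathbb Ef(X),\qquad-\mathbb Ef(X')\ge\tfrac12\mathbb E\log\det(2\pi e\Gamma).$$
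Also $h(X\mid\Sigma,D)=\frac12\mathbb E\log\det(2\pi e\Sigma)$. So it suffices to show that $\mathbb Ef(X)-\mathbb Ef(X')=o(p)$.

Put $\gamma^2=a'/2$ and $\bar f(y)=\mathbb E_gf(y+\gamma g)$, where $g$ is standard Gaussian. Let $u$ be uniform on $[0,1]$ and $z$ standard Gaussian, both independent of everything else. Set
$$Y=\{\Gamma+u(\Sigma-\Gamma)-\gamma^2I\}^{1/2}z.$$
Gaussian interpolation gives
$$\mathbb Ef(X)-\mathbb Ef(X')=\tfrac12\mathbb E\operatorname{tr}\{(\Sigma-\Gamma)\nabla^2\bar f(Y)\}.\tag{A.11}$$

Up to powers of $\gamma$, the second and third derivatives of $\bar f$ are the first and second Hermite coefficients of $g\mapsto\nabla f(y+\gamma g)$. Bessel's inequality therefore gives
$$\|\nabla^2\bar f(y)\|_F^2+\|\nabla^3\bar f(y)\|_F^2\le C(|y|^2+p).$$
Discard the event $|z|>p$, and replace $Y$ by the nearest point of $p^{-1}\mathbb Z^p$. By the last bound, this changes (A.11) by $o(p)$.

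The new vector takes $e^{O(p\log p)}=e^{o(H)}$ values. The Hessian evaluated at it is thus cheap, with expected squared Frobenius norm $O(p)$. Since $\Pi(\Sigma-\Gamma)=0$, Lemma A.1(1) shows that (A.11) is $o(p)$. ∎

### Proof of Theorem 3.2 and of the upper bounds in Theorems 3.1 and 3.3

Let $A$ be the sparse matrix, so that $\Sigma=A$ or $\Sigma=A^{-1}$. The parameter space is compact. The losses are continuous, and convex in $\hat\Sigma$ and $\hat\Sigma^{-1}$ respectively. By Wald's minimax theorem, it suffices to bound the Bayes risks for an arbitrary sequence of priors.

Fix $\xi\in(0,1)$, and let $D$ consist of the first $n'=\lfloor(1-\xi)n\rfloor$ observations. By Bernstein's inequality, the sample covariance matrix of the other observations satisfies (A.1) with $Z=\Sigma$. By Lemma A.2, the limiting Bayes risks are at most
$$\|\Sigma-\Pi\Sigma\|_2^2\quad\text{and}\quad J(\Sigma)/2 .$$
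Lemma 3.1 shows that Lemma 3.2 applies to $A$. Part (1) of that lemma proves Theorem 3.2.

Next we use the covering bound of Yang and Barron (1999). There are at most $(ep^2/s)^{s/2}$ possible supports. The members of $\mathcal U$ with a given support have an $\epsilon\sqrt p$-net in Frobenius norm of size $(C/\epsilon)^{s+p}$. The divergence between the Gaussian laws of two members at this distance is at most $C\epsilon^2p$. Letting $\epsilon\to0$ slowly, we get
$$I(A;D)\le\frac s2\log\frac{ep^2}s+(s+p)\log\frac C\epsilon+C\epsilon^2np=\frac H2+o(H).$$

The increments $I(A;X_{l+1}\mid X_1,\dots,X_l)$ are non-increasing in $l$. So $I(A;X_{n'+1}\mid D)\le I(A;D)/n'$, and Lemma 3.3 gives
$$J(\Sigma)\le\rho/(1-\xi).$$
Combine this with Lemma 3.2(3) and (4) when $\Sigma=A$, and with Lemma 3.2(2) when $\Sigma=A^{-1}$. The function $\theta^2/(1+\theta)^4$ is increasing on $[0,1]$, so letting $\xi\to0$ gives all three upper bounds. ∎

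### Proof of the lower bounds in Theorems 3.1 and 3.3

**Step 1: the prior.** Put $J_0=\psi(\theta)$ if $\Sigma=A$, and $J_0=\theta^2/2$ if $\Sigma=A^{-1}$. Fix $\theta\in(0,\theta_\kappa)$ with $J_0<\rho$. Choose $\alpha$ with
$$a/(1-\theta)^2<\alpha<b/(1+\theta)^2,$$
and set $c=\alpha(1+\theta^2)$ and $v=\alpha^2\theta^2$. Then $[c-2\sqrt v,c+2\sqrt v]\subset(a,b)$.

Let $\Delta$ be symmetric with zero diagonal and independent entries above the diagonal. Each entry equals $\pm\sqrt{v/(k-1)}$ with probability $(k-1)/(2p)$ for each sign, and is zero otherwise. Put $A=cI+\Delta$.

By Chebyshev's inequality, $\Delta$ has at most $s$ non-zero entries with probability tending to one. We also use Benaych-Georges et al. (2020, Theorem 2.6 and (2.4)). A symmetric matrix with independent centered entries, of variance at most $1/p$ and modulus uniformly $o(1/\sqrt{\log p})$, has norm at most $2+o(1)$ with probability tending to one. Under A2 this applies to $\Delta/\sqrt v$. So $A\in\mathcal U$ with probability tending to one, and we condition the prior on this event.

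By Wigner's theorem, $\Delta\in\mathcal M$ has the semicircle law of variance $v$. Its Stieltjes transform and the scalar case of (A.9) give
$$\tau(A^{-1})=1/\alpha,\qquad\tau(\Delta A^{-1})=-\theta^2,\qquad\tau(\log A)=\log\alpha+\theta^2/2.$$
In both models it follows that
$$\log\tau(\Sigma)-\tau(\log\Sigma)=J_0.\tag{A.12}$$

**Step 2: an auxiliary experiment.** Let $Y_\lambda=(\sqrt{\lambda n}\,\Delta_{ij}+z_{ij})_{i<j}$, with independent standard Gaussian noise. We claim that for $\lambda<2\rho/v$, the Frobenius Bayes risk for $\Delta$ given $Y_\lambda$ tends to $v$.

Before conditioning, each entry gives an observation $y=\beta x+z$, where $x\in\{0,\pm1\}$ and $\mathbb P(x\ne0)=\epsilon=(k-1)/p$. By A1,
$$\beta^2=(\lambda v/\rho+o(1))\log(1/\epsilon).$$
Since $\lambda v/\rho<2$,
$$\mathbb E\{\mathbb E(x\mid y)^2\}=\mathbb E\{x\,\mathbb E(x\mid y)\}\le\epsilon\,\mathbb E\min\{1,\epsilon e^{\beta^2/2+\beta z}\}=o(\epsilon).$$
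This proves the claim for the unconditioned prior. Conditioning changes the risk of any estimator of bounded operator norm by $o(1)$, so the claim follows.

**Step 3: information is at least proportional to error.** Let $D$ be any observation, and put $\Delta_1=\Pi\Delta$ and $R=\Delta-\Delta_1$. We show that
$$J(\Sigma)\ge J_0\,\tau(R^2)/v.\tag{A.13}$$

On the same probability space, let $\mathcal N_0\subset\mathcal N$ and $\Pi_0$ correspond to the trivial observation. A new copy of $Y_\lambda$, with small $\lambda>0$, gives an estimate of $A$ that satisfies (A.1). Lemma A.2 and Step 2 then give $\|\Delta-\Pi_0\Delta\|_2^2\ge v$. Hence $\Pi_0\Delta=0$, and so $\Pi_0\Delta_1=0$.

By (F1), $\Delta_1$ is $\ell_1$-bounded. By Lemma 3.1, each of $\Delta$ and $\Delta_1$ is semicircular over $\mathcal N_0$. In particular,
$$2v^2=\tau(\Delta^4)=2\|\Pi_0(\Delta^2)\|_2^2 .$$
Since $\tau(\Delta^2)=v$, this forces $\Pi_0(\Delta^2)=v$.

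*Case $\Sigma=A$.* We have $\Pi_0(\Delta_1^2)\le\Pi_0\Pi(\Delta^2)=v$. So the completely positive map $N\mapsto\Pi_0(\Delta_1N\Delta_1)$ has norm at most $v$. Each non-crossing pairing in $\tau(\Delta_1^{2j})$ therefore contributes a term $\tau(\Delta_1B\Delta_1B')$ with $\|B\|\|B'\|\le v^{j-1}$. Consequently
$$\tau(\Delta_1^{2j})\le\mathrm{Cat}_j\,v^{j-1}\tau(\Delta_1^2).$$
The odd moments vanish, and $\|\Delta_1\|\le2\sqrt v<c$. By (A.10),
$$\log c-\tau(\log(c+\Delta_1))=\sum_{j\ge1}\frac{\tau(\Delta_1^{2j})}{2j\,c^{2j}}\le\psi(\theta)\frac{\tau(\Delta_1^2)}v .$$
Subtract this from (A.12) and use $\tau(R^2)=v-\tau(\Delta_1^2)$. This gives (A.13).

*Case $\Sigma=A^{-1}$.* Take the Wick products of $\Delta$ over $\mathcal N_0$ with all coefficients equal to one. By (A.2), they are the monic orthogonal polynomials of the semicircle law, evaluated at $\Delta$. The element $R$ is $\ell_1$-bounded, so by (W2) it is orthogonal to those of degree at least two. It is also orthogonal to $1$. Expanding $A^{-1}$ in these polynomials gives
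$$\tau(RA^{-1})=\tau(R\Delta)\,\tau(\Delta A^{-1})/v=-\theta^2\tau(R^2)/v .$$
Lemmas 3.1 and 3.2(2) now give (A.13), with equality.

**Step 4: interpolation between the two experiments.** For $t,\lambda\ge0$, define
$$D_{t,\lambda}=(X_1,\dots,X_{\lfloor tn\rfloor},Y_\lambda),\qquad\Phi(t,\lambda)=\lim\frac{I(A;D_{t,\lambda})}{np}.$$
The I-MMSE formula [Guo et al. (2005)] states that
$$\partial_\lambda I(A;D_{t,\lambda})=\frac n4\,\mathbb E\|\Delta-\mathbb E(\Delta\mid D_{t,\lambda})\|_F^2 .$$
Each observation $X_l$ adds at most $Cp$ to the information. Hence $\Phi$ is Lipschitz. By Step 2, $\Phi(0,\lambda)=\lambda v/4$ for $\lambda<2\rho/v$.

Let $(t,\lambda)$ be an interior point at which $\Phi$ is differentiable, and take $D=D_{t,\lambda}$. For $\lambda'>\lambda$, observing $D_{t,\lambda'}$ is equivalent to observing $D$ and a copy of $Y_{\lambda'-\lambda}$ with new noise. By Lemma A.2, the limiting Frobenius Bayes risk for $\Delta$ given these data is at most $\tau(R^2)$. Thus
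$$\partial_\lambda\Phi\le\tau(R^2)/4 .$$
The information increments of successive $X_l$ are non-increasing. So Lemma 3.3 and (A.13), applied to the left derivative, give
$$\partial_t\Phi\ge\frac{J(\Sigma)}2\ge\frac{J_0\,\tau(R^2)}{2v}\ge\frac{2J_0}v\,\partial_\lambda\Phi .$$

This holds almost everywhere. By Fubini's theorem and continuity, $\Phi$ is non-decreasing along every segment with direction $(1,-2J_0/v)$. Therefore
$$\Phi(t,0)\ge\Phi(0,2J_0t/v)=J_0t/2\qquad\text{for }t<\rho/J_0.\tag{A.14}$$

**Step 5: the posterior mean is trivial.** Let $\Gamma=\mathbb E(\Sigma\mid X_1,\dots,X_n)$, which is the Bayes rule for both losses. Fix $t\in(1,\rho/J_0)$.

The Gaussian law maximizes entropy for a given covariance. So by (A.12), each of the first $n$ observations adds information at most $\frac p2(J_0+o(1))$. Each later observation adds at most $\frac p2\{\tau(\log\Gamma)-\tau(\log\Sigma)+o(1)\}$. Comparison with (A.14) gives
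$$\tau(\log\Gamma)\ge J_0+\tau(\log\Sigma)=\log\tau(\Sigma)=\log\tau(\Gamma).$$
By strict concavity of the logarithm, $\Gamma$ equals the scalar $\tau(\Sigma)$ in $\mathcal M$.

The limiting Kullback–Leibler Bayes risk is therefore $J_0/2$. When $\Sigma=A$, the limiting Frobenius Bayes risk is $v=\alpha^2\theta^2$. Let $\alpha\uparrow b/(1+\theta)^2$, and then let $\theta$ increase to the supremum of its allowed values. This gives all three lower bounds. ∎

### Proof of Proposition 4.1

Put $c=(a+b)/2$ and $r=(b-a)/2$. Let $m$ be the power of two in $(k/2,k]$, let $B$ be an $m\times m$ Hadamard matrix, and put $d=r/\sqrt m$. Take $\Sigma$ block diagonal, with as many blocks
$$\begin{pmatrix}cI&dB\\ dB^T&cI\end{pmatrix}$$
as fit. Give variance $a$ to the remaining $o(p)$ variables. Then $\Sigma\in\mathcal U(s,\{a,b\})$, and each of its two eigenvalues has multiplicity $p/2+o(p)$.

A rotation equivariant estimate commutes with all orthogonal maps that fix the data. So it equals $\lambda I$ plus a matrix of rank at most $n=o(p)$, for some random $\lambda$. By the Eckart–Young theorem, its loss is at least
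$$(\tfrac12-o(1))\{(a-\lambda)^2+(b-\lambda)^2\}\ge r^2-o(1).$$

For an entrywise estimator, let $\varsigma^2$ be the second moment of $\hat\Sigma_{ij}$ when $i$ and $j$ lie in different blocks. We may assume that it is finite. Compare the law of the data for a pair with covariance $\pm d$ to that for an independent pair. For $\rho\ge2$, the likelihood ratio has second moment
$$\chi^2=(1-d^2/c^2)^{-n}\le(p/k)^{2r^2/(\rho c^2)+o(1)}=o(p/k),$$
because $r<c$. By the Cauchy–Schwarz inequality, $|\mathbb E\hat\Sigma_{ij}|\le\varsigma\chi$ for a correlated pair. Hence
$$\mathbb EL_F\ge(1-o(1))(p\varsigma^2+r^2)-2md\,\varsigma\chi\ge r^2-o(1)-(1+o(1))\frac{r^2m\chi^2}p=r^2-o(1).\qquad∎$$
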